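# The Computational Complexity of ReLU Training on Data with Few Coordinate Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Froese, Hertrich, and Niedermeier proved that training a single rectified linear unit (ReLU) is W[1]-hard with respect to the dimension $d$. They also observed that $\sigma^{d^2}$ times a polynomial suffices if the data points use only $\sigma$ different coordinate values. We study how far this bound can be improved.

For every convex $\ell^p$-loss with finite $p$, finding cliques of logarithmic size reduces in polynomial time to fitting a ReLU to a complete truth table. A $2^{o(d^2)}$-time algorithm for Boolean data would therefore find such cliques in $N$-vertex graphs in $N^{o(\log N)}$ time. For every fixed $\sigma\ge3$, lowering the base from $\sigma$ to any constant below $\sigma-1$ would give an exponential speedup for Max-$q$-SAT for all $q$. For growing $\sigma$, lowering the exponent to $(1-\varepsilon)d^2$ would do the same for CNF-SAT. Finally, for $p<1$, training is W[1]-hard with respect to $d$ even on Boolean data.

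## 1. Introduction

Many features are binary, categorical, or coarsely quantized. It is natural to ask how much this helps when a neural network has to be trained to optimality. We consider the smallest network, a single *neuron* $h(\mathbf x)=a[\langle\mathbf w,\mathbf x\rangle+b]_+$ with $\mathbf w\in\mathbb R^d$, $b\in\mathbb R$, $a\in\{-1,1\}$, and $[t]_+=\max(0,t)$.

> **1-ReLU($\ell^p$)**
>
> **Input:** Data points $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)\in\mathbb Q^d\times\mathbb Q$ and $\gamma\in\mathbb Q$.
>
> **Question:** Is there a neuron $h$ with $\sum_{i=1}^n|h(\mathbf x_i)-y_i|^p\le\gamma$?

Throughout, $p\ge0$ is a fixed rational number, and for $p=0$ the loss counts the points that are not fitted exactly. Points may be repeated. We write $\sigma$ for the number of different values among the coordinates of the $\mathbf x_i$.

Froese, Hertrich, and Niedermeier (2022) showed that this problem is W[1]-hard with respect to $d$, and identified $\sigma$ as an additional parameter that restores tractability. There are at most $\sigma^d$ different vectors $\mathbf x_i$. Hence the algorithm of Arora, Basu, Mianjy, and Mukherjee (2018), which solves one convex program per hyperplane partition, runs in $\sigma^{d^2}$ time up to polynomial factors.

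The exponent $d^2$ looks wasteful. On Boolean data, the best unrestricted predictor is a table with only $2^d$ entries. The cube does have $2^{(1-o(1))d^2}$ hyperplane partitions (Zuev, 1989), but this only limits algorithms that list them. We give evidence that no other algorithm does much better.

**Related Work.** Goel, Klivans, Manurangsi, and Reichman (2021) proved NP-hardness for points in $\{-1,0,1\}^d$. Myrisiotis (2027) proved W[P]-completeness with respect to the target error on Boolean points. Reductions of this kind use $\operatorname{poly}(d)$ different points, so their instances can be solved in $2^{O(d\log d)}$ time up to polynomial factors.

A second line of work bounds the exponent of $n$. Besides Froese et al. (2022), it includes Froese and Hertrich (2023) for exact fitting with four neurons. It also includes the reductions from affine degeneracy and $k$-SUM by Myrisiotis (2027) for one ReLU and by Munteanu, Omlor, and Phillips (2026) for halfspaces. In these reductions $\sigma$ may be polynomial in $n$, so in our parameters they give only $\sigma^{\Omega(d)}$. We know of no earlier lower bound with an exponent quadratic in $d$. Ganian, Sommer, and Sorge (2026) study quantized networks, where the weights are discrete as well.

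Technically, the closest work is the W[1]-hardness of zonotope non-containment by Froese, Grillo, Hertrich, and Stargalla (2026). We borrow their idea of testing Sidon-coded vertices with narrow spikes. Other borrowed tools are credited where they are used.

**Our Contributions.** Table 1 lists the results.

- Theorem 4 shows that the quadratic exponent is needed even when the input lists every point of $\{0,1\}^d$ exactly once. For $p=2$, it covers computing the distance from a given Boolean function $\{0,1\}^d\to\{-1,1\}$ to the nearest ReLU.
- Theorem 6, our main result, places the best possible base between $\sigma-1$ and $\sigma$ for every fixed $\sigma\ge3$. Its proof makes $d$ real weights carry almost $d^2\log(\sigma-1)$ bits, any $q$ of which the loss can examine jointly.
- Theorem 10 shows that the constant in the exponent of $\sigma^{d^2}$ is optimal when $\sigma$ may grow.
- Theorem 11 shows that tractability with respect to $\sigma$ and $d$ does not extend to concave losses with unrestricted labels.

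*Table 1: Training one ReLU on data with $\sigma$ coordinate values. Polynomial factors are omitted. Each running time lower bound is relative to the problem in the fourth column.*

| Loss | Data | Hardness | Reduction from | Algorithm |
|---|---|---|---|---|
| $p\in[1,\infty[$ | truth table | $2^{\Omega(d^2)}$ (Theorem 4) | logarithmic-size Clique | $2^{d^2}$ |
| $p\in[1,\infty[$ | fixed $\sigma\ge3$ | $(\sigma-1)^{(1-\varepsilon)d^2}$ (Theorem 6) | Max-$q$-SAT | $\sigma^{d^2}$ |
| $p\in[1,\infty[$ | growing $\sigma$ | $\sigma^{(1-\varepsilon)d^2}$ (Theorem 10) | CNF-SAT | $\sigma^{d^2}$ |
| $p\in[0,1[$ | $\sigma=2$ | W[1]-hard (Theorem 11) | Clique | $n^{O(d)}$ |

**Source Problems and Hypotheses.** In *Multicolored Clique*, the $N$ vertices of a graph are colored with $k$ colors, and one seeks a clique with one vertex of each color. The problem is W[1]-hard with respect to $k$ (Cygan et al., 2015). The case $k=\Theta(\log N)$ is a standard quasi-polynomial problem (Papadimitriou & Yannakakis, 1996). In *Max-$q$-SAT*, one is given $M$ clauses of width at most $q$ over $m$ variables and asks whether a given number of them can be satisfied. Clauses may be repeated, and $M$ is unrestricted. *CNF-SAT* is satisfiability with clauses of arbitrary width.

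An $N^{o(\log N)}$-time algorithm for cliques of logarithmic size would contradict the Exponential Time Hypothesis (ETH). A $(2-\varepsilon)^m\operatorname{poly}(M)$-time algorithm for CNF-SAT, or for Max-$q$-SAT with $\varepsilon$ independent of $q$, would contradict its strong version (Impagliazzo & Paturi, 2001).

Myrisiotis (2027) notes that a refutation of the ETH has been reported. We have not examined that report, and we state all theorems as unconditional reductions. We know of no argument by which a subexponential algorithm for 3-SAT would yield any of the three algorithms above.

**Notation.** Let $[k]=\{1,\dots,k\}$, and let logarithms be binary. The infimum of the loss on a data set $I$ is $\operatorname{opt}(I)$. We use expansions in a negative base: for integers $R\ge2$ and $k\ge1$,

$$\text{every integer }\theta\text{ with }|\theta|\le R^{k-1}\text{ equals }\sum_{j=0}^k z_j(-R)^j\text{ for some }z_j\in\{0,\dots,R-1\}.\tag{1}$$

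Indeed, these $R^{k+1}$ sums are distinct, and the extreme ones differ by $R^{k+1}-1$. So they form an interval of integers, which contains $(-R)^k$ and $(-R)^{k-1}$.

## 2. From Sums of Ridge Functions to Training a Single ReLU

All our reductions for $p\ge1$ pass through the following problem, in which $T,K,U,Z$ are positive integers.

> **Ridge Sum**
>
> **Input:** Sets $A_1,\dots,A_k\subseteq\{0,\dots,U\}$, vectors $\mathbf c_1,\dots,\mathbf c_T\in\mathbb Z_{\ge0}^k$ with $\|\mathbf c_t\|_1\le K$, and tables $f_1,\dots,f_T\colon\{0,\dots,KU\}\to\{-Z,\dots,Z\}$.
>
> **Question:** Is there $\mathbf a\in A_1\times\dots\times A_k$ with $\sum_t f_t(\langle\mathbf c_t,\mathbf a\rangle)\ge1$?

We call the numbers $a_i$ *words*. Additive constants are expressed by tables with $\mathbf c_t=\mathbf 0$.

An *absolute sum* is a function $F(\mathbf w)=\sum_{\mathbf x\in X}\varphi(\mathbf x)|\langle\mathbf w,\mathbf x\rangle|$ with a finite set $X\subseteq\mathbb Z^d$ of *points* and integer coefficients $\varphi(\mathbf x)$. Its *mass* is $\sum_{\mathbf x}|\varphi(\mathbf x)|$.

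**Lemma 1.** *From a Ridge Sum instance one can compute an absolute sum*
$$G(\mathbf u,\delta)=\sum_{(\mathbf c,\theta)}\varphi(\mathbf c,\theta)\,|\langle\mathbf c,\mathbf u\rangle-\theta\delta|$$
*on $\mathbb R^k\times\mathbb R$, with running time and mass polynomial in $k,T,K,U,Z$. Each $\mathbf c$ is zero, a unit vector, or some $\mathbf c_t$, and $|\theta|\le3K^2U$. Moreover:*

1. *For a no-instance, $G(\mathbf u,\delta)\ge\|\mathbf u\|_1$ everywhere.*
2. *For a yes-instance, $G(\mathbf u,1)\le-\|\mathbf u\|_1-1$ for some $\mathbf u\in[0,2KU]^k$.*

*Proof.* For each $i\in[k]$, add a table with vector $\mathbf e_i$, domain $A_i$, and value zero. Let $S=K+1$ and $J=TZ$, and set
$$G_0(\mathbf u,\delta)=2(T+k)J|\delta|-2\sum_{t=1}^{T+k}\ \sum_{v\in\operatorname{dom}f_t}(J+f_t(v))\,\big[\,|\delta|-|\langle\mathbf c_t,\mathbf u\rangle-Sv\delta|\,\big]_+.$$
We call the bracketed terms *spikes*. Since $2[|\delta|-|s|]_+=|s+\delta|+|s-\delta|-2|s|$, the function $G_0$ has the required form. So does $G=3kKU\cdot G_0+\|\mathbf u\|_1$.

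If $\mathbf a$ is a solution, then $G_0(S\mathbf a,1)=-2\sum_tf_t(\langle\mathbf c_t,\mathbf a\rangle)\le-2$. As $\|S\mathbf a\|_1\le2kKU$, the second claim follows.

For a no-instance, we show $G_0\ge0$. This is clear for $\delta=0$. Since $G_0$ is even and positively homogeneous, we may otherwise assume $\delta=1$. Each table has at most one nonzero spike, because $S\ge2$. If some table has none, then the double sum is at most $(T+k-1)J+TZ=(T+k)J$, as required.

Otherwise, the added tables give $a_i\in A_i$ with $|u_i-Sa_i|<1$. If the nonzero spike of table $t$ is at $v$, then $S|\langle\mathbf c_t,\mathbf a\rangle-v|<K+1$, so $v=\langle\mathbf c_t,\mathbf a\rangle$. Spikes are at most one and $J+f_t(v)\ge0$. Hence the double sum is at most $(T+k)J+\sum_tf_t(\langle\mathbf c_t,\mathbf a\rangle)\le(T+k)J$. ∎

The numbers $\theta$ take far too many values to serve as coordinates, so we will need auxiliary variables. Suppose that each coordinate of $\mathbf w\in\mathbb R^d$ is either *free* or *defined* by an equation $w_j=-\sum_{i\in L_j}w_i$ with $L_j\subseteq[j-1]$. Call $\mathbf w$ *consistent* if it satisfies all these equations. The $1$-norm of a consistent vector is at most $2^d$ times that of its free part.

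**Lemma 2.** *Let $F_0$ be an absolute sum of mass at most $\Phi$ whose points have entries of absolute value at most $\Lambda$. Set*
$$F(\mathbf w)=F_0(\mathbf w)+2^d\Lambda\Phi\sum_{j\text{ defined}}\Big|w_j+\sum_{i\in L_j}w_i\Big|.$$
*The added points are Boolean, and $F=F_0$ on consistent vectors. If $F_0\ge0$ on all consistent vectors, then $F\ge0$ everywhere.*

*Proof.* Only the last claim needs an argument. Given $\mathbf w$, let $\bar{\mathbf w}$ be the consistent vector with the same free part. Let $r_j=|w_j+\sum_{i\in L_j}w_i|$ for defined $j$, and $r_j=0$ for free $j$. The sums $D_j=\sum_{i\le j}|w_i-\bar w_i|$ satisfy $D_j\le2D_{j-1}+r_j$, so $D_d\le2^d\sum_jr_j$. Now use $F_0(\mathbf w)\ge F_0(\bar{\mathbf w})-\Lambda\Phi D_d$. ∎

The last step turns an absolute sum into the directional derivative of a training loss.

**Lemma 3.** *Let $p\ge1$. Let $F$ be an absolute sum with point set $X\ni\mathbf 0$, and let the integer $Q\ge1$ bound its mass and the absolute values of all entries. In time $\operatorname{poly}(Q,|X|,d)$, one can construct a data set $I$ of $n$ points and a rational $\tau\ge1/\operatorname{poly}(Q,|X|)$ such that:*

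1. *If $F\ge0$ everywhere, then $\operatorname{opt}(I)=n$.*
2. *If $F(\mathbf w)\le-1$ for some $\mathbf w$ with $\|\mathbf w\|_1\le Q$, then $\operatorname{opt}(I)\le n-\tau$.*

*The data set consists of $P$ copies of each point of $X\times\{0,1\}^2$, where $P$ is a power of two. All labels lie in $\{-1,1,3,5\}$.*

*Proof.* Obtain $\varphi'$ from $\varphi$ by adding $Q$ to $\varphi(\mathbf 0)$. By the triangle inequality,
$$\sum_{\mathbf x}\varphi'(\mathbf x)|\langle\mathbf w,\mathbf x\rangle+b|\ge F(\mathbf w),\quad\text{with equality for }b=0.\tag{2}$$
For $\xi=(\mathbf x,s_1,s_2)$, let $g(\xi)=2s_1+2s_2$. Let $\psi(\xi)$ be $\varphi'(\mathbf x)$ times $2,-1,-1,1$ for $s_1s_2=00,10,01,11$, respectively. Then $\sum_\xi|\psi(\xi)|\le10Q$.

Let $P$ be the least power of two with $P\ge40pQ$. At each $\xi$, place $P/2+\psi(\xi)$ points with label $g(\xi)-1$ and $P/2-\psi(\xi)$ points with label $g(\xi)+1$. The neuron $[g]_+$ has loss exactly $n$.

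For a neuron $h$, let $e=h-g$. By convexity, the loss at $\xi$ is
$$(P/2+\psi)|1+e|^p+(P/2-\psi)|1-e|^p\ \ge\ P+2p\psi e.\tag{3}$$
Let $E=\max_\xi|e(\xi)|$. If $E\ge2$, then the loss at a point attaining $E$ is at least $(P-2|\psi|)E\ge P+PE/2-2p|\psi|E$. Using (3) elsewhere, the total loss is at least $n+(P/2-20pQ)E\ge n$.

If $E<2$, then $h(\xi)>0$ whenever $s_1s_2\ne00$. So $h=[L]_+$ for an affine function $L$, and $h=L$ at those points. We have $L(\mathbf x,1,0)+L(\mathbf x,0,1)-L(\mathbf x,1,1)=L(\mathbf x,0,0)$ and $2[t]_+-t=|t|$. Since also $\sum_\xi\psi g=0$,
$$\sum_\xi\psi(\xi)e(\xi)=\sum_{\mathbf x}\varphi'(\mathbf x)\,|L(\mathbf x,0,0)|.\tag{4}$$
The first claim follows from (2), (3), and (4).

For the second claim, choose an integer $C=C(p)\ge2$ such that $|1+t|^p\le1+pt+Ct^2$ for $|t|\le1/2$. Set $\tau=1/(CnQ^4)$ and $h(\xi)=[\tau\langle\mathbf w,\mathbf x\rangle+g(\xi)]_+$. Then $E\le\tau Q^2\le1/2$. By (2) and (4), the loss is at most $n+2p\tau F(\mathbf w)+Cn\tau^2Q^4\le n-\tau$. ∎

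We may always add $\mathbf 0$, or any other point, to $X$ with coefficient zero. The target $\gamma=n-\tau/2$ separates the two cases of the lemma.

## 3. Hardness of Fitting a Truth Table

A *truth table* is a data set in which every point of $\{0,1\}^d$ occurs exactly once. Here $n=2^d$, so enumeration takes $n^{O(\log n)}$ time.

**Theorem 4.** *Let $p\in[1,\infty[$. Multicolored Clique reduces in $2^{O(k)}\operatorname{poly}(N)$ time to 1-ReLU($\ell^p$) on truth tables of dimension $O(k+\log N)$ with labels in $\{-1,1,3,5\}$. For $p=2$, the labels can be restricted to $\{-1,1\}$.*

*In particular, a $2^{o(d^2)}$-time algorithm for such truth tables solves Multicolored Clique with $k=O(\log N)$ in $N^{o(\log N)}$ time.*

Lemma 3 relies on repeated points. We remove them by spreading the copies over new coordinates in a pattern that no neuron can exploit. This uses the classical low correlation between inner products and threshold functions (see Hajnal, Maass, Pudlák, Szegedy, & Turán, 1993).

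**Lemma 5.** *Let $p\ge1$ and $0<\eta\le1$. Let $I$ be a data set of $n$ points with labels in $[-5,5]$ that contains each point of $\{0,1\}^d$ exactly $P=2^s\ge2$ times. One can construct a truth table $I'$ of dimension $d+2r$, with $r=O(\log(n/\eta))$, that uses only labels of $I$ and satisfies*
$$|P4^{-r}\operatorname{opt}(I')-\operatorname{opt}(I)|\le\eta/3.$$
*The running time is polynomial in $1/\eta$ and the size of $I$.*

*Proof.* Let $D=5^{\lceil p\rceil}n$, which bounds the loss of the zero function. Let $r$ be the least multiple of $4s$ with $2^{r/4}\ge12nPD/\eta$. Identify $\{0,1\}^r$ with $\mathbb F_P^{r/s}$. For $\mathbf z=(\mathbf z',\mathbf z'')\in\{0,1\}^{2r}$, let $\kappa(\mathbf z)\in\mathbb F_P$ be the inner product of $\mathbf z'$ and $\mathbf z''$. Index the labels at $\mathbf x$ as $y(\mathbf x,j)$ with $j\in\mathbb F_P$. In $I'$, the point $(\mathbf x,\mathbf z)$ receives the label $y(\mathbf x,\kappa(\mathbf z))$.

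We first show that every open or closed halfspace $H$ and every $j$ satisfy, for uniform $\mathbf z$,
$$\big|\Pr[\mathbf z\in H,\ \kappa(\mathbf z)=j]-\Pr[\mathbf z\in H]/P\big|\le\vartheta:=2^{1-r/4}.\tag{5}$$
View $\mathbf z'$ as a row and $\mathbf z''$ as a column. For a nontrivial additive character $\chi$ of $\mathbb F_P$, the matrix $\chi(\kappa(\mathbf z))$ has orthogonal rows of norm $2^{r/2}$. Its sum over any rectangle therefore has absolute value at most $2^{3r/2}$. Expanding in characters gives the same bound for $\mathbf 1_{\kappa=j}-1/P$.

Sort the rows and the columns by their contributions to the linear form defining $H$. Then $H$ is a staircase. Cut the rows into $2^{r/4}$ strips of equal height, and take in each strip the widest rectangle of full height contained in $H$. By telescoping, at most $4^r2^{-r/4}$ elements of $H$ remain uncovered. The rectangles contribute at most $2^{r/4}2^{3r/2}=4^r2^{-r/4}$. This proves (5).

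Define the *truncated loss* by capping the contribution of each data point at $D$. For a neuron $h$ on $I'$, let $\lambda_{\mathbf x,j}(\mathbf z)=\min\{D,|h(\mathbf x,\mathbf z)-y(\mathbf x,j)|^p\}$. A neuron is a monotone function of an affine function. So each set $\{\lambda_{\mathbf x,j}>t\}$ with $0\le t<D$ is a disjoint union of two halfspaces, possibly empty or full. Integrating (5) over $t$ gives
$$\big|\mathbb E[\mathbf 1_{\kappa=j}\lambda_{\mathbf x,j}]-\mathbb E[\lambda_{\mathbf x,j}]/P\big|\le2D\vartheta.$$
Summing over the $n$ pairs $(\mathbf x,j)$ shows that the following two quantities differ by at most $2nPD\vartheta\le\eta/3$:

- $P4^{-r}$ times the truncated loss of $h$ on $I'$;
- the average over $\mathbf z$ of the truncated loss of the neuron $h(\cdot,\mathbf z)$ on $I$.

Every truncated loss on $I$ is at least $\operatorname{opt}(I)$, because $D\ge\operatorname{opt}(I)$. This gives the lower bound on $\operatorname{opt}(I')$. For the upper bound, take neurons on $I$ whose losses are at most $D$ and tend to $\operatorname{opt}(I)$, and let them ignore $\mathbf z$. For these neurons, truncation changes nothing. ∎

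*Proof of Theorem 4.* Give vertex $v\in[N]$ the code $\alpha(v)=3Nv^2+v$. The sum $\alpha(v)+\alpha(v')$ determines $v+v'$ and $v^2+v'^2$, and hence $\{v,v'\}$.

Let $A_i$ consist of the codes of color $i$. For $i<j$, take the vector $\mathbf e_i+\mathbf e_j$ and the table that is one on the code sums of edges between colors $i$ and $j$, and zero elsewhere. Add the constant $1-\binom k2$. This is an equivalent Ridge Sum instance with Boolean vectors, $K=2$, and $U=4N^3$. Let $G$ be given by Lemma 1.

Take $u_1,\dots,u_k$ and $\rho_0=\delta$ as free coordinates. Successively define $\rho_j'=-\rho_j$, $\rho_j''=-\rho_j'$, and $\rho_{j+1}=-\rho_j-\rho_j''$. On consistent vectors, $\rho_j=(-2)^j\delta$. By (1), after $O(\log N)$ steps every form $\langle\mathbf c,\mathbf u\rangle-\theta\delta$ in $G$ is a sum of distinct coordinates.

Thus $G$ agrees on consistent vectors with an absolute sum that has Boolean points and dimension $O(k+\log N)$. Apply Lemma 2, and then Lemma 3 with the whole cube as $X$ and $Q=2^{O(k)}\operatorname{poly}(N)$. Finally, apply Lemma 5 with $\eta=\tau$ and set $\gamma=4^r(n-\tau/2)/P$.

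For $p=2$, we can change the labels before applying Lemma 5. In the construction of Lemma 3, the mean label at $\xi$ is $\mu=g(\xi)-2\psi(\xi)/P\in[-1,5]$. The loss at $\xi$ is $P(h(\xi)-\mu)^2$ plus a known constant. Replace the $P$ copies by $8P+P\mu$ copies with label $1$ and $8P-P\mu$ copies with label $-1$. The new mean is $\mu/8$, so the new loss of $h/8$ is a quarter of the old loss of $h$ plus a known constant. Apply Lemma 5 with $\eta=\tau/4$, and place $\gamma$ in the middle of the resulting gap. ∎

## 4. Hardness for a Fixed Number of Coordinate Values

We now turn to the base of the exponential.

**Theorem 6.** *Fix $p\in[1,\infty[$, $\sigma\ge3$, $q\ge2$, and $\varepsilon>0$. Max-$q$-SAT reduces in $2^{O(\sqrt m)}\operatorname{poly}(M)$ time to 1-ReLU($\ell^p$) with*
$$d^2\log(\sigma-1)\le(1+\varepsilon)m+O(\sqrt m).$$
*All coordinates lie in $\{0,\dots,\sigma-2\}\cup\{\Lambda\}$ for one integer $\Lambda$. Each point has $O(1)$ entries equal to $\Lambda$, and all labels lie in $\{-1,1,3,5\}$.*

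The reduction of Section 3 loses constant factors in two places. First, its words are several times longer than the information they hold. Second, it uses separate coordinates for the words and for the "ruler" $\rho_j$ that measures them.

We remove the first loss by storing the variables almost without redundancy. A single sum of words then no longer reveals whether a clause is satisfied. However, the truth value can be written as a sum of functions of several *shifted* sums.

**Lemma 7.** *Fix $q,R\ge2$ and $\varepsilon>0$. Max-$q$-SAT reduces in $2^{O(\sqrt m)}\operatorname{poly}(M)$ time to Ridge Sum with*
$$K=O(1),\qquad T,Z\le\operatorname{poly}(m,M),\qquad3K^2U\le R^{k-1},\qquad k^2\log R\le(1+\varepsilon)m+O(\sqrt m).$$

*Proof.* Choose an integer $h\ge(\log q)/\varepsilon$, and let $B=q2^h$. Every $A_i$ consists of the words $a_i=\sum_{j<\nu}z_{i,j}B^j$ with digits $0\le z_{i,j}<2^h$. Each digit stores $h$ Boolean variables. With the constant $K$ determined below, set
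$$\nu=\left\lceil\sqrt{\frac{m\log R}{h\log B}}\,\right\rceil,\qquad U=B^\nu,\qquad k=\lceil\log_R(3K^2U)\rceil+1.$$
Then $k\nu h\ge m$, so all variables fit. Also $k^2\log R=m(\log B)/h+O(\sqrt m)$, and $(\log B)/h\le1+\varepsilon$.

The truth value of a clause depends on at most $q$ digits. By interpolation, $((2^h-1)!)^q$ times this value is an integer polynomial in those digits, with degree at most $q2^h$ and bounded coefficients. Sum these polynomials and subtract $((2^h-1)!)^q(M^*-1)$, where $M^*$ is the required number of satisfied clauses. The result is at least one exactly for the solutions. It therefore suffices to express each nonconstant monomial by $O(1)$ tables.

Consider a monomial of degree $D\le q2^h$. Rename its words $a_1,\dots,a_{q'}$, where $q'\le q$, and write it as $\prod_{r=1}^Dz_{g(r),j_r}$ for a map $g\colon[D]\to[q']$. Let $P_i(X)=\sum_jz_{i,j}X^j$. For $0\le s<(q')^D$, define $\mathbf c_s$ by
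$$\langle\mathbf c_s,\mathbf a\rangle=\sum_{i=1}^{q'}B^{is}a_i.$$
The norms $\|\mathbf c_s\|_1$ are bounded by a constant $K$ depending only on $q$ and $h$. Since $q'(2^h-1)<B$, this addition has no carries. So the base-$B$ digits of $\langle\mathbf c_s,\mathbf a\rangle$ are the coefficients of $E_s(X)=\sum_iX^{is}P_i(X)$.

Let $N=\nu+q+1$ and $X_r=X^{N^r}$. For every map $g'\colon[D]\to[q']$, put
$$\mu_{g'}=\prod_{r=1}^DX_r^{g'(r)},\qquad V_{g'}=\prod_{r=1}^DP_{g'(r)}(X_r).$$
By uniqueness of base-$N$ expansions, the $\mu_{g'}$ are distinct powers of $X$. For the same reason, our monomial is the coefficient of $X^{e}$ in $V_g$, where $e=\sum_rj_rN^r$. Multiplying out gives
$$\prod_{r=1}^DE_s(X_r)=\sum_{g'}\mu_{g'}^{\,s}V_{g'}.$$
This is a Vandermonde system for the $V_{g'}$. Writing $\prod_{g'\ne g}(Y-\mu_{g'})=\sum_s\beta_s(X)Y^s$, we obtain
$$V_g=\sum_{s}\frac{\beta_s(X)}{\prod_{g'\ne g}(\mu_g-\mu_{g'})}\prod_{r=1}^DE_s(X_r).\tag{6}$$

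Read (6) as an identity of formal Laurent series. Each $1/(\mu_g-\mu_{g'})$ is a shifted geometric series with coefficients in $\{0,\pm1\}$. Define $f_s(v)$ as the coefficient of $X^e$ in the $s$-th summand, with $E_s$ replaced by the polynomial whose coefficients are the base-$B$ digits of $v$. Then the monomial equals $\sum_sf_s(\langle\mathbf c_s,\mathbf a\rangle)$.

Each summand has $O(1)$ factors with bounded integer coefficients, and only exponents of absolute value $\operatorname{poly}(m)$ matter. Hence $f_s(v)$ is an integer of absolute value $\operatorname{poly}(m)$ and is computable in polynomial time. ∎

Next, we simulate bounded coefficients by Boolean ones. Making $K$ copies of every coordinate would be too expensive. The following lemma needs only a small fraction of additional coordinates. It is in the spirit of the ill-conditioned Boolean systems of Håstad (1994) and Alon and Vũ (1997).

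**Lemma 8.** *Fix integers $K,\ell\ge2$. To any $k$ coordinates $v_1,\dots,v_k$ one can add $Kk/\ell+O(1)$ defined coordinates with the following property. For every list $i_1,\dots,i_t\in[k]$ with $t\le K$, repetitions allowed, one can efficiently find a set of at most $K\ell$ distinct coordinates, among the $v_i$ and the added ones, whose sum is $-(v_{i_1}+\dots+v_{i_t})$ on all consistent vectors.*

*Proof.* Add coordinates defined by the empty sum until $\ell^K$ divides their total number. Arrange them in disjoint grids $[\ell]^K$. For every axis-parallel line $L$ of a grid, define $v_L=-\sum_{i\in L}v_i$. There are $Kk/\ell+O(1)$ lines.

For $j=1,\dots,t$, choose a line $L_j\ni i_j$ such that $L_j\setminus\{i_j\}$ avoids all earlier lines. To see that this is possible, take two points other than $i_j$ on different lines through $i_j$. They differ in two positions, so no axis-parallel line contains both. Each earlier line thus excludes at most one of the $K$ candidates.

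The lines $L_j$ are distinct, and the sets $L_j\setminus\{i_j\}$ are pairwise disjoint. The claim follows by summing the identities $v_{L_j}+\sum_{i\in L_j\setminus\{i_j\}}v_i=-v_{i_j}$. ∎

It remains to let the same coordinates act as both words and ruler. The weights will be close to a geometric progression, which is the ruler. The words are stored in their tiny deviations from it, and the value $\Lambda$ magnifies these deviations.

*Proof of Theorem 6.* We may assume $\varepsilon\le1$. Let $R=\sigma-1$. Apply Lemma 7 and then Lemma 1 to obtain $G$, of mass $\Phi\le2^{O(\sqrt m)}\operatorname{poly}(M)$. Set
$$s=\lceil1/\varepsilon\rceil,\qquad\Lambda=\Phi(k+1)R^{k+s}.$$

*Coordinates.* The free coordinates are $w_0,\dots,w_k$. We identify them with $(\mathbf u,\delta)$ through the linear bijection
$$\delta=w_0,\qquad u_i=\Lambda(w_i+Rw_{i-1})\quad(i\in[k]).\tag{7}$$
Since $w_j-(-R)^j\delta=\sum_{i=1}^j(-R)^{j-i}u_i/\Lambda$, we have
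$$|w_j-(-R)^j\delta|\le R^k\|\mathbf u\|_1/\Lambda.\tag{8}$$

Apply Lemma 8 to $w_0,\dots,w_k$ with $K_1=(R+1)K$ and $\ell_1=\lceil K_1/\varepsilon\rceil$. The $w_j$ and the added coordinates form the *first group*.

For each multiple $j$ of $s$ in $\{0,\dots,k\}$, define two further coordinates with values $-w_j$ and $w_j$, the second as the negative of the first. Call them *spares*. Apply Lemma 8 to the spares with $K_2=\ell_2=K_1\ell_1R^s$. The spares and these added coordinates form the *second group*. In total, there are at most $(1+5\varepsilon)k+O(1)$ coordinates.

*Points.* Fix a term $(\mathbf c,\theta)$ of $G$. By (1), write $\theta=\sum_{j=0}^kz_j(-R)^j$ with $0\le z_j<R$. The form $\sum_ic_i(w_i+Rw_{i-1})$ is a sum of at most $K_1$ free coordinates, counted with repetition. So the first group contains a set $H$ of at most $K_1\ell_1$ coordinates with sum $-\langle\mathbf c,\mathbf u\rangle/\Lambda$.

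The coordinates in $H$ will receive the entry $\Lambda$, so they cannot also hold a digit $z_j$. We supply the missing digits from the spares. For $w_j\in H$, write $j=j'+j''$ with $s\mid j'$ and $0\le j''<s$. Then $z_j(-R)^{j''}w_{j'}$ is the negative of a sum of at most $R^s$ spares, counted with repetition. Hence the second group contains a set $H'$ with sum $\sum_{j:\,w_j\in H}z_j(-R)^{j''}w_{j'}$.

Let the point $\mathbf x_{\mathbf c,\theta}$ have entry $\Lambda$ on $H$, entry $z_j$ at each $w_j\notin H$, entry $1$ on $H'$, and entry $0$ elsewhere. For consistent $\mathbf w$,
$$\langle\mathbf w,\mathbf x_{\mathbf c,\theta}\rangle=-\langle\mathbf c,\mathbf u\rangle+\sum_{j:\,w_j\notin H}z_jw_j+\sum_{j:\,w_j\in H}z_j(-R)^{j''}w_{j'}.$$
By (8), this differs from $\theta\delta-\langle\mathbf c,\mathbf u\rangle$ by at most $(k+1)R^{k+s}\|\mathbf u\|_1/\Lambda=\|\mathbf u\|_1/\Phi$.

*Correctness.* Let $F_0(\mathbf w)=\sum\varphi(\mathbf c,\theta)|\langle\mathbf w,\mathbf x_{\mathbf c,\theta}\rangle|$. On consistent vectors,
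$$|F_0(\mathbf w)-G(\mathbf u,\delta)|\le\|\mathbf u\|_1.\tag{9}$$
For a no-instance, Lemma 1 now gives $F_0\ge0$ on all consistent vectors. For a yes-instance, it gives a consistent $\mathbf w$ with $F_0(\mathbf w)\le-1$, and (8) yields $\|\mathbf w\|_1\le2^{O(k)}$.

Apply Lemma 2, and then Lemma 3 with $Q=2^{O(\sqrt m)}\operatorname{poly}(M)$. These steps introduce only the entries $0$ and $1$, which are available because $R\ge2$. The final dimension satisfies
$$d^2\log R\le(1+5\varepsilon)^2(1+\varepsilon)m+O(\sqrt m).$$
Rescaling $\varepsilon$ completes the proof. ∎

Taking $\varepsilon=\beta/2$ gives the following.

**Corollary 9.** *Fix $p\in[1,\infty[$, $\sigma\ge3$, and $0<\beta<1$. Suppose that 1-ReLU($\ell^p$) with $\sigma$ coordinate values can be solved in $(\sigma-1)^{(1-\beta)d^2}$ time, up to factors polynomial in the input size. Then, for every $q$, Max-$q$-SAT can be solved in $2^{(1-\beta/2)m}\operatorname{poly}(M)$ time.*

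The corollary remains true if one of the $\sigma$ values may occur at most $\sqrt d$ times per point. Such data contain at most $(\sigma-1)^d(d+1)^{\sqrt d}$ different points, so enumeration takes $(\sigma-1)^{(1+o(1))d^2}$ time. For this class, the bases of the upper and lower bounds coincide.

## 5. Hardness for a Growing Number of Coordinate Values

If $\sigma$ may grow moderately with $d$, then large coefficients become affordable, and we can handle clauses of arbitrary width.

**Theorem 10.** *Let $p\in[1,\infty[$. CNF-SAT with $m$ variables and $m^{O(1)}$ clauses reduces in $2^{o(m)}$ time to a disjunction of instances of 1-ReLU($\ell^p$) with*
$$\sigma\le2^{O(\log^4d)}\qquad\text{and}\qquad d^2\log\sigma\le(1+o(1))m.$$
*Hence, for $0<\beta<1$, training in $\sigma^{(1-\beta)d^2}$ time up to polynomial factors would decide such formulas in $2^{(1-\beta+o(1))m}$ time.*

*Proof.* Let $h=2\lceil\log m\rceil$ and $W=h^2$, and assume that $m$ is large. We first apply the width reduction of Schuler (2005). While some clause has more than $W$ literals, branch: either shorten it to its first $W$ literals, or set these literals to false. A path in the search tree has at most $M$ steps of the first kind and at most $m/W$ of the second. This produces at most $(M+m+1)^{m/W+1}=2^{o(m)}$ formulas of width at most $W$.

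We encode each formula by Chinese remaindering, a device going back to Stockmeyer and Meyer (1973). Set
$$K=W2^{(h+1)W},\qquad R=2^{h^4},\qquad t=\left\lfloor\frac{(k-2)h^4}{h+1}\right\rfloor,\qquad U=2^{t(h+1)},$$
where $k\ge2$ is the least integer with $kth\ge m$. Then $K=R^{o(1)}$, $3K^2U\le R^{k-1}$, and $k^2\log R=(1+o(1))m$.

By the prime number theorem, there are $kt$ distinct primes between $2^h$ and $2^{h+1}$. Give $t$ of them to each word, and let $A_i=\{0,\dots,U\}$. For each prime $\pi$ of word $i$, the $h$ lowest bits of $a_i\bmod\pi$ store $h$ variables. Every assignment is represented in this way.

For a clause, let $\Pi_i$ be the product of the primes of word $i$ that store one of its variables. Put $c_i=\prod_{i'\ne i}\Pi_{i'}$ if $\Pi_i>1$, and $c_i=0$ otherwise. Then $\|\mathbf c\|_1\le K$. For $\pi\mid\Pi_i$, we have $\langle\mathbf c,\mathbf a\rangle\equiv c_ia_i\pmod\pi$, and $c_i$ is invertible modulo $\pi$. So $\langle\mathbf c,\mathbf a\rangle$ determines whether the clause is satisfied. Let its table be $0$ if so and $-1$ otherwise. Adding the constant $1$ to the sum of all tables gives an equivalent Ridge Sum instance.

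Let $G$ be given by Lemma 1, with mass $\Phi$. Use the substitution (7) with $\Lambda=\Phi(k+1)R^{k+1}$ and no defined coordinates. For a term $(\mathbf c,\theta)$, expand $\theta$ as in (1) and take the point with entries
$$x_j=z_j-\Lambda(c_j+Rc_{j+1})\quad(0\le j\le k),\qquad\text{where }c_0=c_{k+1}=0.$$
Then $\langle\mathbf w,\mathbf x\rangle=\sum_jz_jw_j-\langle\mathbf c,\mathbf u\rangle$, so (8) again implies (9). Lemma 3 with $Q=R^{O(k)}=2^{o(m)}$ yields an equivalent training instance. It has $d=k+3=m^{1/2-o(1)}$ and $\sigma\le R(K+1)^2=R^{1+o(1)}$. ∎

## 6. Hardness for Concave Loss on Boolean Data

For convex losses, fixing the hyperplane partition leaves a convex problem, however many labels each point carries. For $p<1$, the labels themselves can encode a hard problem.

**Theorem 11.** *For $p\in[0,1[$, Multicolored Clique reduces in polynomial time to 1-ReLU($\ell^p$) with $d=k$, all $\mathbf x_i\in\{0,1\}^d$, and positive integer labels. Thus 1-ReLU($\ell^p$) is W[1]-hard with respect to $d$ even for $\sigma=2$.*

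*Proof.* We may assume that $k\ge2$ and that every two colors are joined by an edge. Use the codes $\alpha(v)$ from Section 3. We place data at $T=1+k+\binom k2$ locations, with the following label sets:

- at $\mathbf 0$, the label $1$;
- at $\mathbf e_i$, the labels $1+\alpha(v)$ for the vertices $v$ of color $i$;
- at $\mathbf e_i+\mathbf e_j$, the labels $1+\alpha(v)+\alpha(v')$ for the edges $\{v,v'\}$ between colors $i$ and $j$.

All labels lie in $[D]$, where $D=1+8N^3$.

A clique $v_1,\dots,v_k$ gives a neuron that hits a label at every location: take $b=1$ and $w_i=\alpha(v_i)$. Conversely, suppose that a neuron $h$ is at distance less than $1/4$ from a label at every location. Its predictions are then positive, so $h(\mathbf e_i+\mathbf e_j)+h(\mathbf 0)=h(\mathbf e_i)+h(\mathbf e_j)$. The four nearby labels are integers and must satisfy the same equation. Since code sums determine pairs, the selected vertices form a clique.

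For $p=0$, use each label once and set $\gamma=n-T$. This finishes that case.

For $0<p<1$, we choose multiplicities that make all labels at a location almost equally good. Fix a location with label set $Y$. For a probability vector $\mu$ on $Y$, let $V_\mu(t)=\sum_y\mu_y|t-y|^p$. Set $\Gamma=p(1-p)/(32D^2)$. We claim that, for all $t\in\mathbb R$,
$$V_\mu(t)\ge\min_YV_\mu,\qquad\text{and}\qquad V_\mu(t)\ge\min_YV_\mu+\Gamma\ \text{ if }\operatorname{dist}(t,Y)\ge1/4.\tag{10}$$
Between consecutive labels $y<y'$, we have $V_\mu''\le-p(1-p)/D^2$. So $V_\mu(t)$ exceeds its chord by at least $p(1-p)(t-y)(y'-t)/(2D^2)$. Outside the convex hull of $Y$, the function grows with the distance from $Y$, and it gains at least $p/(4D)\ge\Gamma$ within distance $1/4$. This proves (10).

Next, some $\mu$ makes $V_\mu$ constant on $Y$. This is an equilibrium measure in the sense of Björck (1956). Indeed, let $\mu$ maximize $\sum_{y,y'}\mu_y\mu_{y'}|y-y'|^p$. The optimality conditions give a number $\lambda$ with $V_\mu\le\lambda$ on $Y$ and equality on the support of $\mu$. The function $V_\mu$ is strictly concave between consecutive support points and grows strictly away from their convex hull. A label outside the support would thus have $V_\mu>\lambda$. So the support is all of $Y$.

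To compute an approximation, let $\zeta=\Gamma/(3T)$. Replace each $|y-y'|^p$ by a rational number within $\zeta/4$. By linear programming, find $\mu$ and $\lambda$ such that the approximate value of $V_\mu(y)$ is within $\zeta/4$ of $\lambda$ for all $y\in Y$. The equilibrium measure shows that this program is feasible.

Let $P=\lceil2D^2/\zeta\rceil$. Round $\mu$ to a probability vector of multiples of $1/P$, changing each entry by at most $1/P$. This changes each $V_\mu(y)$ by at most $D^2/P\le\zeta/2$. Now $|V_\mu-\lambda|\le\zeta$ on $Y$. Use $P\mu_y$ copies of label $y$.

Do this at every location $\mathbf x$, obtaining numbers $\lambda_{\mathbf x}$, and set $\gamma=P(\sum_{\mathbf x}\lambda_{\mathbf x}+T\zeta)$. A clique gives loss at most $\gamma$. If there is no clique, then every neuron is at distance at least $1/4$ from all labels at some location. By (10), its loss is at least $P(\sum_{\mathbf x}\lambda_{\mathbf x}-T\zeta+\Gamma)>\gamma$. ∎

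## 7. Conclusion

For convex $\ell^p$-losses, the running time $\sigma^{d^2}$ leaves little room for improvement. An exponent $o(d^2)$ on Boolean data, a base below $\sigma-1$ for fixed $\sigma\ge3$, or a smaller leading constant for growing $\sigma$ would each speed up a basic search problem. For concave losses, bounding $\sigma$ does not give fixed-parameter tractability unless FPT = W[1]. The following questions remain open.

- Is the optimal base exactly $\sigma$ for every fixed $\sigma$? For $\sigma=2$, we determine the exponent only up to a constant factor.
- The value $\Lambda$ in Theorem 6 is exponential in $d$. Does the same bound hold for the equally spaced values $0,\dots,\sigma-1$?
- Theorem 4 uses a negative label. Does it remain true for truth tables with labels in $\{0,1\}$?
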